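# Exactly Which Direct Causes Residual Tests Identify in Causal Additive Models with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Unobserved common causes and intermediate variables limit what can be learned about a causal additive model. Maeda and Shimizu showed, under faithfulness assumptions, that regression and independence tests determine the direct causal relationship of two variables when no unobserved causal path or backdoor path joins them. Later studies added further sufficient conditions. In this study, we give a condition that is both necessary and sufficient, and we allow the tests to be conditional. A direct causal relationship is identifiable exactly when an observed variable or a residual is an instrument for it. The condition can be checked in polynomial time, and so can the equivalence of two graphs under the tests. For unconditional tests, we describe the equivalence class explicitly and recover it with $3p(p-1)$ tests on $p$ variables, which is optimal up to a factor of six. We also prove that the required faithfulness holds for an open and dense set of noise densities, uniformly over a nonparametric class of regression functions.

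## 1 Introduction

Experiments are unavailable for many scientific questions, so it is important to know which causal relationships observational data determine. When all variables are measured, nonlinear models with additive noise typically determine the whole causal graph [Hoyer et al., 2009]. Causal additive models, in which the effects of different causes also add up, are a tractable special case [Bühlmann et al., 2014].

Maeda and Shimizu [2021] introduced *causal additive models with unobserved variables* (CAM-UV). Their main result, Lemmas 1–3, concerns independence between regression residuals. It says that such tests detect whether two observed variables are joined by an *unobserved causal path* (UCP) or an *unobserved backdoor path* (UBP), and that they decide the direct causal relationship of every other pair.

Pairs with a UCP or UBP can sometimes be resolved. Schultheiss and Bühlmann [2024] used conditional independence between a residual and a predictor. Their condition applies when the predictor can be separated from the unobserved causes of the target. Pham et al. [2026] combined residual tests with conditional independence among the observed variables. They identified some *bows*, that is, edges whose two ends share an unobserved parent. These conditions are only sufficient, and Pham et al. pose the gap between sufficiency and necessity as an open problem. Moreover, both CAM-UV studies assume the faithfulness of residuals, and their algorithms use exponentially many tests in the worst case.

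Our approach treats residuals as instruments. In linear models with a known graph, related ideas appear as conditional instruments [Brito and Pearl, 2002], auxiliary variables [Chen et al., 2016], and the criterion of Tramontano et al. [2024]. Here the graph is unknown, the functions are nonlinear, and unobserved variables may have observed causes.

This study makes the following contributions.

- We characterize the identifiable edges (Theorem 1). For the other edges, we construct two faithful models with the same observed distribution that disagree about all of them. Conditional residual tests can identify $(p-1)(p-2)/2$ edges in a graph where the tests of both CAM-UV studies identify none.
- We characterize when two graphs are indistinguishable by the tests (Theorems 2 and 3).
- We prove that faithfulness is generic (Theorem 4).
- We give an estimation method whose number of unconditional tests has the optimal order (Theorem 5).

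The proofs are collected in the Supplementary material.

## 2 Model definition

Let $X=\{x_1,\dots,x_p\}$ be the observed variables, $Y$ a finite set of unobserved variables, and $G$ a directed acyclic graph (DAG) on $V=X\cup Y$. Each $v\in V$ is generated by

$$v=\sum_{w\in \mathrm{pa}(v)}f_w^{v}(w)+n_v. \tag{1}$$

The noise variables $n_v$ are independent and have Lebesgue densities. We write $P_i$ and $Q_i$ for the observed and unobserved parents of $x_i$, and $E$ for the set of edges between observed variables. Removing the effects of the observed parents from $x_i$ leaves

$$e_i=\sum_{y\in Q_i}f_y^{x_i}(y)+n_{x_i}.$$

**Assumption 1.** The causal functions are real analytic on $\mathbb R$. For each $w$, no nontrivial linear combination of its outgoing functions $f_w^v$ is affine.

**Assumption 2.** Regression functions are taken from a fixed class $\mathcal F$ of real analytic functions on $\mathbb R$ that is compact under locally uniform convergence. The class contains $0$ and the causal functions of the edges in $E$.

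The class may be infinite-dimensional. By Montel's theorem, it may consist of all real functions that extend holomorphically to a given strip and are bounded there by a given continuous function. The graphical arguments below use neither analyticity nor compactness.

## 3 Identifiability

We first define the tests and the outcomes that a graph predicts for them.

**Definition 1.** Let $i\ne j$, $M\subseteq X\setminus\{x_i\}$, $N\subseteq X\setminus\{x_j\}$, and $Z\subseteq X\setminus\{x_i,x_j\}$. The test $T(i,M;j,N\mid Z)$ *passes* if there are $g_m,h_m\in\mathcal F$ such that

$$x_i-\sum_{x_m\in M}g_m(x_m)\ \perp\!\!\!\perp\ x_j-\sum_{x_m\in N}h_m(x_m)\ \Big|\ Z. \tag{2}$$

Otherwise it *fails*. Tests with $M=N=\emptyset$ are called *ordinary*.

**Definition 2.** The *split graph* is obtained from $G$ by adding a node $e_i$ and an edge $e_i\to x_i$ for each $i$, and redirecting each edge $y\to x_i$ with $y\in Q_i$ to $e_i$. Given $Z\subseteq X$, the *terminals* are the nodes $x_j$ and $e_j$ with $x_j\notin Z$. For terminals $a$ and $b$, we write $a\sim_Z b$ if they are equal or d-connected given $Z$ in the split graph.

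Put $R_i(M)=\{e_i\}\cup(P_i\setminus(M\cup Z))$. The graph *predicts* that test (2) passes if $a\not\sim_Z b$ for all $a\in R_i(M)$ and $b\in R_j(N)$. Otherwise it predicts failure.

A predicted pass always occurs. Indeed, choose the causal functions for the parents in $M$ and $N$, and $0$ for the other regressors. The residuals are then functions of $(R_i(M),Z)$ and $(R_j(N),Z)$, and the global Markov property of the split graph applies.

Let $\mathcal Z$ be a family of subsets of $X$. The *$\mathcal Z$-tests* are the tests with $Z\in\mathcal Z$ together with all ordinary tests. A model is *$\mathcal Z$-faithful* if every $\mathcal Z$-test has its predicted outcome. It is *faithful* if every test does. Maeda and Shimizu use the tests with $Z=\emptyset$, and Pham et al. use the $\{\emptyset\}$-tests. Their faithfulness assumptions serve to make these tests agree with the predictions.

**Definition 3.** An *instrument* for the ordered pair $(x_k,x_i)$, $k\neq i$, consists of a set $Z\subseteq X\setminus\{x_i,x_k\}$ and a terminal $u$ such that

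$$u\sim_Z x_k\quad\text{and}\quad u\not\sim_Z e_i. \tag{3}$$

We denote by $E^*_{\mathcal Z}$ the set of edges in $E$ that have an instrument with $Z\in\mathcal Z$.

Theorem 1 shows that these are exactly the identifiable edges. Theorems 2 and 3 describe the equivalence classes, and Theorem 4 justifies faithfulness.

**Theorem 1.** *Consider a $\mathcal Z$-faithful CAM-UV with graph $G$.*

*(a) If $(x_k,x_i)$ has an instrument with $Z\in\mathcal Z$, then every $\mathcal Z$-faithful CAM-UV with the same observed distribution agrees with $G$ on whether $x_k\to x_i$ is an edge.*

*(b) There is a graph $G'$ that makes the same predictions as $G$ for all $\mathcal Z$-tests and whose edges between observed variables are exactly $E^*_{\mathcal Z}$. Moreover, the noise densities can be changed by an arbitrarily small amount in $L^1$ so that the model stays $\mathcal Z$-faithful and its observed distribution is also generated by a $\mathcal Z$-faithful CAM-UV with graph $G'$. Both models satisfy Assumptions 1 and 2.*

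By part (b), no method, whether or not it uses tests, can establish an edge outside $E^*_{\mathcal Z}$ for all $\mathcal Z$-faithful models with graph $G$.

**Example 1.** For each $j\ge2$, let $x_1\to y_j\to x_j$ with $y_j$ unobserved. Let $x_k\to x_i$ for all $2\le k<i\le p$, and let an unobserved $y_0$ be a parent of $x_3,\dots,x_p$.

All terminals are connected given $\emptyset$, because $n_{x_1}$ reaches each of them. Hence no rule based on the tests of Maeda and Shimizu or Pham et al. identifies any edge. In contrast, $u=x_2$ with $Z=\{x_1\}$ is an instrument for all $(p-1)(p-2)/2$ edges in $E$. The separation condition of Schultheiss and Bühlmann corresponds to the choice $u=x_k$. It fails for every $k\ge3$, since those edges are bows.

Definition 3 ranges over exponentially many sets, but few of them matter. For $a\in\{x_i,e_i\}$ and $b\in\{x_j,e_j\}$, let $Z(a,b)$ consist of the observed variables, other than $x_i$ and $x_j$, that are ancestors of $a$ or $b$ in the split graph. A separation $a\not\sim_{Z(a,b)}b$ is called *canonical*.

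**Theorem 2.** *Let $G$ and $G'$ have the same observed variables.*

*(a) They make the same predictions for all tests with $Z\in\mathcal Z$ if and only if they have the same relations $\sim_Z$ for $Z\in\mathcal Z$ and the same set $E^*_{\mathcal Z}$.*

*(b) They have the same relations $\sim_Z$ for all $Z$ if and only if every canonical separation of either graph is a separation of the other.*

*(c) An edge $x_k\to x_i$ has an instrument if and only if it has one with $Z=Z(u,e_i)$.*

Thus $O(p)$ d-separation checks decide whether an edge is identifiable when all tests are allowed. Equivalence under all tests is also decidable in polynomial time.

For unconditional tests, the description becomes explicit. Following Maeda and Shimizu, a UCP is a directed path between two observed variables whose last edge leaves an unobserved variable. A UBP is a path $x_i\leftarrow\cdots\leftarrow v\to\cdots\to x_j$ on which the neighbors of both ends are unobserved. Let $C_i$ consist of $i$ and all $j$ such that a UCP or UBP joins $x_i$ and $x_j$. Let $\Gamma_k$ be the union of $C_k$ and the sets $C_m$ for which $E$ contains a directed path from $x_m$ to $x_k$. Define

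$$U=\{x_k\to x_i:\ k\ne i,\ \Gamma_k\subseteq C_i\},\qquad E^*=E\setminus U. \tag{4}$$

**Theorem 3.** *The pair $(x_k,x_i)$ has an instrument with $Z=\emptyset$ if and only if $\Gamma_k\not\subseteq C_i$. A graph $G'$ makes the same predictions as $G$ for all tests with $Z=\emptyset$ if and only if it has the same sets $C_i$ and its edge set $E'$ satisfies*

$$E^*\subseteq E'\subseteq E^*\cup U. \tag{5}$$

*Every acyclic $E'$ satisfying (5) occurs. Consequently, across this equivalence class:*

1. *$x_k\to x_i$ is always present if and only if it lies in $E^*$.*
2. *$x_k\to x_i$ is always absent if and only if it lies outside $E^*\cup U$, or $E^*$ contains a directed path from $x_i$ to $x_k$.*
3. *$x_k$ is always an ancestor of $x_i$ if and only if $E^*$ contains a directed path from $x_k$ to $x_i$.*

The pairs resolved by Maeda and Shimizu are those with $k\notin C_i$. They are a special case, because $k\in\Gamma_k$.

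Pham et al. conclude that $x_k$ is a parent of $x_i$ *or* $x_j$ when $e_i\not\sim_\emptyset e_j$ but the test fails after $x_k$ is withheld from both regressions. Unconditional tests always turn this into a definite edge. If $x_k$ is a parent of $x_i$ only, then $e_j$ is an instrument for that edge, and symmetrically for $x_j$. If it is a parent of both, then either $x_k$ is an instrument for $x_k\to x_i$, or $e_i$ is one for $x_k\to x_j$.

**Example 2.** Let $x_1\to x_2$, and let each of the pairs $(x_1,x_2)$ and $(x_1,x_3)$ have its own unobserved common parent. Then $\Gamma_1=\{1,2,3\}$ and $C_2=\{1,2\}$, so the bow is identified. Here $U=\{x_2\to x_1,\ x_3\to x_1\}$. The first of these edges would create a cycle, so only $x_3\to x_1$ is undecided.

Finally, we show that faithfulness is typical. This is known for ordinary tests in several classes of Bayesian networks [Meek, 1995; Boeken et al., 2026]. In our setting, the causal functions are held fixed, and one choice of noise must defeat infinitely many regressions at once.

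**Theorem 4.** *Fix any graph, causal functions, and class $\mathcal F$ satisfying Assumptions 1 and 2. The tuples of noise densities that make the model faithful form an open and dense set in the $L^1$ metric. For every $\mathcal Z$, the same holds for $\mathcal Z$-faithfulness.*

**Example 3.** Nonlinearity alone cannot replace Assumption 1. With $y$ unobserved, let

$$y=x_1^2+n_y,\qquad x_2=y^2+n_{x_2},\qquad x_3=(y+1)^2+x_2^2+n_{x_3}.$$

There is a UCP from $x_1$ to $x_3$. Nevertheless,

$$x_3-(x_2^2+x_2)-2x_1^2=2n_y+1-n_{x_2}+n_{x_3}$$

is independent of $x_1$ for every noise distribution. All causal and regression functions here are nonlinear, and the two residuals share no noise term. The argument for Lemma 1 of Maeda and Shimizu therefore also needs a condition that excludes such cancellations.

## 4 Model estimation

For a terminal $a$ with index $i$, put $M_a=\emptyset$ if $a=x_i$ and $M_a=X\setminus\{x_i\}$ if $a=e_i$. The following method needs no search over regression sets.

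**Algorithm 1.**

1. For each $Z\in\mathcal Z$ and each pair of terminals $a,b$ with indices $i<j$, run $T(i,M_a;j,M_b\mid Z)$. Record $a\sim_Z b$ exactly when it fails. Record terminals with equal indices as connected.
2. For each ordered pair $(x_k,x_i)$, search these records for an instrument $(u,Z)$. If there is none, leave the pair unmarked.
3. If there is one, let $j$ be the index of $u$ and run $T(i,X\setminus\{x_i,x_k\};j,M_u\mid Z)$. Report $x_k\to x_i$ as present if the test fails and as absent if it passes.

**Theorem 5.** *For a $\mathcal Z$-faithful model, Algorithm 1 returns $E^*_{\mathcal Z}$ and the relations $\sim_Z$, $Z\in\mathcal Z$, using at most $(2|\mathcal Z|+1)p(p-1)$ tests. In particular, $3p(p-1)$ tests determine the equivalence class in Theorem 3. Any deterministic adaptive procedure that determines this class from the predicted outcomes needs at least $p(p-1)/2$ tests on some graph.*

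Least squares is unsuitable for fitting (2), because a parent may be confounded with its child. One should instead minimize a measure of dependence, as proposed by Mooij et al. [2009]. Section B shows that this gives a consistent procedure when $\mathcal Z=\{\emptyset\}$.

## 5 Conclusions

We showed that instruments characterize the direct causes that residual tests identify in CAM-UV, with or without conditioning. For the presence of direct edges, this closes the gap between the sufficient and the necessary conditions in this framework. We also characterized the equivalence classes and proved that faithfulness is generic.

The necessity statement is relative to $\mathcal Z$-faithfulness, so stronger assumptions may identify more. For conditional tests, we give an equivalence criterion but no explicit rule for all absent edges and ancestors. The study is theoretical, and we have not evaluated the nonconvex fitting step experimentally.

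# Supplementary material

## A Proofs

We use two standard descriptions of d-connection between nodes $a,b\notin Z$. Every node counts as its own ancestor.

- The nodes are d-connected given $Z$ if and only if a *$Z$-open walk* joins them. This is a walk on which every collider is in $Z$ and every noncollider is outside $Z$ [Shachter, 1998]. Such a walk stays among the ancestors of $\{a,b\}\cup Z$.
- They are d-connected given $Z$ if and only if a path avoiding $Z$ joins them in the moral graph of these ancestors [Lauritzen et al., 1990].

We also use the following consequence of the extended continuous mapping theorem.

**(C)** If probability laws on a Euclidean space converge weakly, and continuous maps into $\mathbb R^2$ converge locally uniformly, then the image laws converge weakly. In particular, independence of the two coordinates passes to the limit.

In the split graph, the noise $n_v$ enters at $v$ if $v\in Y$, and at $e_m$ if $v=x_m$. For a node $a$, let $S_Z(a)$ be the set of $v\in V\setminus Z$ whose entry node has a directed path to $a$, possibly of length zero, with no interior node in $Z$. For $x_i\notin Z$,

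$$S_Z(x_i)=S_Z(e_i)\cup\bigcup_{x_k\in P_i\setminus Z}S_Z(x_k). \tag{6}$$

We begin with four lemmas.

**Lemma A.** *Terminals satisfy $a\sim_Z b$ if and only if there is a sequence $a,z_1,\dots,z_L,b$, with $L\ge0$ and $z_l\in Z$, in which consecutive members have intersecting sets $S_Z$.*

*Proof.* Cut an open walk at its colliders, and discard the pieces that begin and end at the same collider. Each remaining piece consists of two directed paths from a common top node. That node is unobserved, or it is $x_m$ or $e_m$ with $x_m\notin Z$. The corresponding variable lies in the sets $S_Z$ of both ends of the piece.

Conversely, a common element of two sets gives a walk without colliders whose interior avoids $Z$. This walk points into each end that belongs to $Z$. Joining these walks gives an open walk. ∎

**Lemma B.** *Obtain $G'$ by replacing an edge $x_k\to x_i$ with $x_k\to y\to x_i$, where $y$ is a new unobserved variable. Every connection between terminals is preserved. The separations that are lost are exactly the statements $u\not\sim_Z e_i$ for which $(u,Z)$ is an instrument for $(x_k,x_i)$.*

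*Proof.* Consider the sets $S_Z$ of the terminals and of the members of $Z$. If $x_i\notin Z$, then $y$ is added to exactly those sets that contain $x_i$. If $x_i\in Z$, it is added only to $S_Z(x_i)$. Neither change creates an intersection between the sets of distinct nodes. The only other change is that $S_Z(e_i)$ gains $S_Z(x_k)$ when $x_i,x_k\notin Z$. The claim follows from Lemma A. ∎

The next lemma is related to the reduction to ancestral instruments of van der Zander et al. [2015], and to the equivalence of pairwise and global Markov properties [Sadeghi and Lauritzen, 2014]. We prove it directly because the nodes $e_i$ cannot be conditioned on.

**Lemma C.** *If every canonical separation of $G$ holds in $G'$, then every separation between terminals of $G$ holds in $G'$.*

*Proof.* Suppose that $a\not\sim_Z b$ in $G$ while a $Z$-open walk $\pi$ joins $a$ and $b$ in the split graph of $G'$. Among all such counterexamples, choose $\pi$ shortest and then $|Z|$ smallest. Below, ancestors and $\sim$ refer to $G$.

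First suppose that $Z\not\subseteq Z(a,b)$. Let $z$ be the last element of $Z\setminus Z(a,b)$ in a causal order, and put $Z^-=Z\setminus\{z\}$. Then $z$ is not an ancestor of $\{a,b\}\cup Z^-$. In $G$, a $Z^-$-open walk from $a$ to $b$ would avoid $z$ and so be $Z$-open. Hence $a\not\sim_{Z^-}b$, and the minimality of $|Z|$ forces $\pi$ to visit $z$.

The parts of $\pi$ before the first visit and after the last visit are shorter $Z^-$-open walks. By minimality, $a\sim_{Z^-}z$ and $z\sim_{Z^-}b$. Choose witnessing walks that meet $z$ only at one end. Both point into $z$, since otherwise $z$ would be an ancestor of a collider or of the other end. Their concatenation is $Z$-open, which is a contradiction.

Therefore $Z\subseteq Z(a,b)$. Let $H$ be the moral graph of the ancestors of $\{a,b\}$. The set $Z$ separates $a$ from $b$ in $H$, and hence so does $Z(a,b)$. This is a canonical separation, so it holds in $G'$. It follows that $\pi$ has a noncollider $w\in Z(a,b)\setminus Z$. Cutting $\pi$ at $w$ and using minimality gives $a\sim_Z w$ and $w\sim_Z b$. The moral graphs for these two connections are subgraphs of $H$. Thus $a$ and $b$ are joined in $H$ avoiding $Z$, which is again a contradiction. ∎

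For the last lemma, put $W=V\setminus Z$ and hold $Z$ at fixed values. Solving (1) for the other variables gives an analytic bijection from $n=(n_v)_{v\in W}$ to $(v)_{v\in W}$. For $z\in Z$, put $m_z=\sum_{w\in\mathrm{pa}(z)}f_w^z(w)$. We say that a function *depends on* $n_v$ if its derivative with respect to $n_v$ is not identically zero.

**Lemma D.** *Let $x_i\notin Z$ and $M\subseteq X\setminus\{x_i\}$. Every residual $x_i-\sum_{x_m\in M}g_m(x_m)$ with analytic $g_m$ depends on $n_v$ for all $v\in S_Z(a)$, $a\in R_i(M)$. Each $m_z$ depends on $n_v$ for all $v\in S_Z(z)$.*

*Proof.* Up to a constant, either function has the form $r=\sum_{v\in W}a_v(v)$. Write $\lambda_v=\partial r/\partial n_v$ as a function of the variables in $W$. The chain rule gives

$$\lambda_v=a_v'(v)+\sum_{c}\lambda_c\,(f_v^c)'(v), \tag{7}$$

where $c$ ranges over the children of $v$ in $W$. In particular, $\lambda_v$ involves only $v$ and its descendants. We prove two claims together by induction in reverse causal order.

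(i) If $\lambda_v$ is nonconstant, then $\partial_v\lambda_v\not\equiv0$.

(ii) If $\lambda_c$ is nonconstant for some child $c\in W$ of $v$, then $\lambda_v$ is nonconstant.

If all $\lambda_c$ are constant, then $\lambda_v$ is a function of $v$ alone, and both claims hold. Otherwise, let $c$ be the earliest child with nonconstant $\lambda_c$. No other term of (7) involves $c$, so

$$\partial_v\partial_c\lambda_v=(f_v^c)''(v)\,\partial_c\lambda_c\not\equiv0.$$

This proves both claims.

Consequently, if $\lambda_v$ is constant, then all $\lambda_c$ are constant and

$$a_v+\sum_c\lambda_cf_v^c\quad\text{is affine}. \tag{8}$$

For a residual, $a_{x_i}$ is the identity. If $\lambda_{x_i}$ is constant, then (8) and Assumption 1 force $\lambda_c=0$ for its children, so $\lambda_{x_i}=1$. In either case $\lambda_{x_i}\not\equiv0$. A parent $v\notin M\cup Z$ of $x_i$ has $a_v=0$, so (8) and Assumption 1 show that $\lambda_v$ is nonconstant. By (ii), the same holds throughout $S_Z(v)$. These sets and $\{x_i\}$ cover the sets in the statement.

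For $m_z$, a parent $v\in W$ of $z$ has $a_v=f_v^z$. Since $z\notin W$, statement (8) would contradict Assumption 1. Thus $\lambda_v$ is nonconstant, and (ii) completes the proof. ∎

### A.1 Proof of Theorem 1

We use Theorem 2(a) and the openness in Theorem 4. Their proofs do not use Theorem 1.

(a) The two graphs make the same predictions for the $\mathcal Z$-tests. By Theorem 2(a), they have the same relations $\sim_Z$ for $Z\in\mathcal Z$, so the pair has an instrument in both. They also have the same $E^*_{\mathcal Z}$, so they agree on the edge.

(b) Obtain $G'$ by inserting a new unobserved variable into each edge of $E\setminus E^*_{\mathcal Z}$, one edge at a time. By Lemma B, each insertion preserves $\sim_Z$ for $Z\in\mathcal Z$, and hence preserves $E^*_{\mathcal Z}$. It also preserves the connections between observed variables for every $Z$. By Theorem 2(a) and (6), all $\mathcal Z$-tests keep their predictions.

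To match the distributions, we adapt the idea of dithering from quantization theory [Schuchman, 1964]. Let $\xi,\xi'$ be independent with characteristic function $\phi(t)=\max(1-3|t|,0)$, which belongs to a Fejér density. For $\omega>0$, put $g(y)=y+\sin(\omega y)/\omega$. Use the absolutely convergent Fourier series

$$e^{\mathrm it\sin(s)/\omega}=\sum_{m\in\mathbb Z}c_m(t)e^{\mathrm ims}.$$

For each real $a$, the characteristic function of $g(a+\xi/\omega)+\xi'/\omega$ is

$$\phi(t/\omega)\sum_m c_m(t)e^{\mathrm i(t+m\omega)a}\phi(t/\omega+m)=e^{\mathrm ita}\phi(t/\omega)^2c_0(t).$$

The terms with $m\ne0$ vanish because $\phi(s)\phi(s+m)=0$. Therefore

$$g(a+\xi/\omega)+\xi'/\omega\ \overset{d}{=}\ a+\eta/\omega,\qquad \eta=\xi+\xi'+\sin\vartheta, \tag{9}$$

where $\vartheta$ is independent of $(\xi,\xi')$ and uniform on $[0,2\pi]$.

We define two models, using independent copies of these variables for each edge $x_k\to x_i$ in $E\setminus E^*_{\mathcal Z}$.

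- In the model with graph $G$, add $\eta/\omega$ to $n_{x_i}$.
- In the model with graph $G'$, put $y=f_{x_k}^{x_i}(x_k)+\xi/\omega$, replace the direct effect by $g(y)$, and add $\xi'/\omega$ to $n_{x_i}$.

By (9), each variable in $V$ has the same conditional law given its predecessors in $V$ in both models. The observed distributions are therefore equal. Assumptions 1 and 2 are preserved, because each old variable keeps its outgoing functions and each new variable has the single nonaffine analytic function $g$.

As $\omega\to\infty$, the noise densities of the first model converge in $L^1$ to the original ones. By openness, this model is $\mathcal Z$-faithful for large $\omega$. The second model has the same test outcomes and the same predictions, so it is also $\mathcal Z$-faithful. ∎

### A.2 Proof of Theorem 2

(a) By (6) and Lemma A, the test $T(i,M_a;j,M_b\mid Z)$ is predicted to pass exactly when $a\not\sim_Z b$. Hence the predictions determine $\sim_Z$ and the instruments.

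Let $(u,Z)$ be an instrument for $(x_k,x_i)$. The index $j$ of $u$ differs from $i$, since $x_i\sim_Z e_i$. The set $R_i(X\setminus\{x_i,x_k\})$ equals $\{e_i,x_k\}$ if $x_k\in P_i$, and $\{e_i\}$ otherwise. By (3), the test

$$T(i,X\setminus\{x_i,x_k\};j,M_u\mid Z)$$

is predicted to fail exactly when $x_k\in P_i$. Thus the predictions determine $E^*_{\mathcal Z}$.

Conversely, fix a test with $Z\in\mathcal Z$. If $x_k\in R_i(M)$ and $x_k\to x_i$ is outside $E^*_{\mathcal Z}$, then every terminal connected to $x_k$ is connected to $e_i$. Deleting $x_k$ from $R_i(M)$ therefore leaves the prediction unchanged. The same holds for $R_j(N)$. After these deletions, the prediction depends only on $\sim_Z$ and $E^*_{\mathcal Z}$.

(b) Apply Lemma C in both directions.

(c) Insert an unobserved variable into the edge. If the edge has an instrument, then a separation is lost, by Lemma B. By Lemma C, a canonical separation is lost. By Lemma B again, this separation is an instrument of the stated form. The converse is immediate. ∎

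### A.3 Proof of Theorem 3

We omit the subscript $Z=\emptyset$. By Lemma A, $a\sim b$ means $S(a)\cap S(b)\neq\emptyset$.

The set $S(e_i)$ consists of $x_i$ and the ancestors of $Q_i$. For $j\ne i$, it contains $x_j$ exactly when there is a UCP from $x_j$ to $x_i$. Suppose that there is no UCP in either direction. Then $S(e_i)$ and $S(e_j)$ intersect exactly when $Q_i$ and $Q_j$ have a common ancestor. A UBP supplies such an ancestor, and a last such ancestor supplies a UBP. Hence $C_i=\{j:e_j\sim e_i\}$.

By (6), $S(x_k)$ is the union of the sets $S(e_m)$ over the ancestors $x_m$ of $x_k$ along $E$. This gives $\Gamma_k=\{j:e_j\sim x_k\}$. It also shows that if some $x_j$ is an instrument, then so is some $e_m$. The first assertion follows, and $E^*=E^*_{\{\emptyset\}}$.

If $G'$ has the same predictions as $G$, then Theorem 2(a) gives the same sets $C_i$, $U$, and $E^*$. This implies (5).

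Conversely, assume (5) and equality of the sets $C_i$. In $G$, every terminal $b$ satisfies

$$x_i\sim b\iff e_i\sim b\ \text{ or }\ x_k\sim b\text{ for some }x_k\in P_i. \tag{10}$$

For an edge $x_k\to x_i$ in $U$, the relation $x_k\sim b$ implies $e_i\sim b$. Thus the relation of $G$ also satisfies (10) with the parent sets of $G'$. By acyclicity, this recursion has a unique solution once the statements $e_i\sim b$ are given. Taking first $b=e_j$ and then $b=x_j$ shows that the two graphs have the same relation $\sim$. They therefore have the same $U$ and, by (5), the same $E^*$. Theorem 2(a) now gives equal predictions.

To realize an acyclic $E'$, add a separate parentless unobserved common parent for each pair $i\ne j$ with $j\in C_i$. Statements 1–3 follow from (5) and from these realizations with $E'=E^*$ or $E'=E^*\cup\{x_k\to x_i\}$. ∎

### A.4 Proof of Theorem 4

There are finitely many tests, and predicted passes always occur. It suffices to fix a test that is predicted to fail and to show that it fails on an open and dense set.

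Let $\theta$ denote the tuple of regression functions. It ranges over a compact metric space $\Theta$. Let $r_\theta,r'_\theta$ be the two residuals, and let $q_v$ be the noise densities. The map from all noise variables to $(n,Z)$, where $n=(n_v)_{v\in W}$, is triangular with unit Jacobian. Hence $(n,Z)$ has density

$$\rho(n,\zeta)=\prod_{v\in W}q_v(n_v)\prod_{z\in Z}q_z\big(\zeta_z-m_z(n,\zeta)\big). \tag{11}$$

**Openness.** For fixed residuals, this is the closedness of conditional independence in total variation [Lauritzen, 2024]. We also let the residuals vary. Suppose that the test passes along an $L^1$-convergent sequence of noise densities, with regression functions $\theta_s$. The corresponding densities $\rho_s$ converge to $\rho$ in $L^1$. Along a subsequence, $\theta_s\to\theta$ and $\rho_s(\cdot,\zeta)\to\rho(\cdot,\zeta)$ in $L^1$ for almost every $\zeta$.

For almost every $\zeta$ with $\int\rho(n,\zeta)\,dn>0$, the conditional laws thus converge, and they make $r_{\theta_s}$ and $r'_{\theta_s}$ independent for all large $s$. By (C), the test passes in the limit.

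**Density.** We hold $Z$ at $0$ and temporarily allow noise with atoms. Given probability laws $\mu_v$ for $v\in W$, and positive bounded continuous densities $\psi_z$ for $z\in Z$, define

$$\nu(dn)=\prod_{z\in Z}\psi_z(-m_z(n))\prod_{v\in W}\mu_v(dn_v). \tag{12}$$

Independence under $\nu$ refers to its normalization.

*Step 1: For each $\theta$, some choice with finitely supported $\mu_v$ makes the residuals dependent.*

By Lemmas A and D, there is a sequence

$$u_0=r_\theta,\quad u_1=m_{z_1},\ \dots,\ u_L=m_{z_L},\quad u_{L+1}=r'_\theta$$

in which consecutive functions depend on a common coordinate of $n$. Choose a shortest such sequence. Then the $z_l$ are distinct, and nonconsecutive functions share no coordinate. Choose a coordinate $t_l$ shared by $u_l$ and $u_{l+1}$. The coordinates $t_0,\dots,t_L$ are distinct. Among them, $u_0$ depends only on $t_0$, $u_{L+1}$ only on $t_L$, and every other $u_l$ only on $t_{l-1}$ and $t_l$.

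Take two points $n^0,n^1\in\mathbb R^W$. Let each $t_l$ be uniform on its two values in these points, and fix all other coordinates as in $n^0$. Choose the points so that switching $t_l$ always changes both $u_l$ and $u_{l+1}$. This is possible because it only requires avoiding the zero sets of finitely many nonzero analytic functions of $(n^0,n^1)$.

For $1\le l\le L$, the diagonal entries of the $2\times2$ table of $u_l$ now differ from its off-diagonal entries. Choose $\psi_{z_l}$ so that the table of $\psi_{z_l}(-u_l)$ is proportional to

$$K=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

For each other $z$, choose $\psi_z$ constant on the finitely many values of $-m_z$. The joint probability table of $(t_0,t_L)$ is then proportional to $K^L$, which has rank two. The residuals are one-to-one functions of $t_0$ and $t_L$, so they are dependent.

*Step 2: One small perturbation works for all $\theta$.*

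By (C), each choice in Step 1 works on an open neighborhood of its $\theta$. By compactness, finitely many choices cover $\Theta$. Let $A_v$ be the finite set of all their support points for $n_v$, and let $\Psi_z$ be the finite set of their densities $\psi_z$.

Take any target densities $q_v$. By approximation in $L^1$, we may assume that $q_z$ is positive, bounded, and continuous for $z\in Z$. Let $\mu_v$ be a mixture of $q_v$ and the point masses on $A_v$. Let $\psi_z$ be a mixture of $q_z$ and the members of $\Psi_z$. The mixture weights $\alpha$ range over a product of simplices. Denote the measure (12) by $\nu_\alpha$.

Partition $\mathbb R^W$ into finitely many *cells* by requiring each $n_v$ either to equal a specified point of $A_v$ or to lie outside $A_v$. On a cell, an analytic function is either constant or has Lebesgue-null level sets in the free coordinates. Hence every event $\{r_\theta=b\}$ or $\{r'_\theta=b'\}$ equals a union of cells, up to a set that is null for every $\nu_\alpha$.

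For unions of cells $B$ and $B'$, the expression

$$D_{B,B'}(\alpha)=\nu_\alpha(B\cap B')\,\nu_\alpha(\mathbb R^W)-\nu_\alpha(B)\,\nu_\alpha(B')$$

is a polynomial in $\alpha$. There are only finitely many such polynomials, although $\Theta$ may be infinite-dimensional. Choose $\alpha^*$ outside the zero sets of all those that do not vanish identically on the product of simplices. Such points are dense, so $\alpha^*$ may give each target density a weight arbitrarily close to one.

Now fix any $\theta$. One of the finitely many choices makes the residuals finitely valued and dependent, and this choice equals $\nu_\alpha$ for some $\alpha$. Thus some events $\{r_\theta=b\}$ and $\{r'_\theta=b'\}$ have a polynomial $D_{B,B'}$ that is not identically zero. It is nonzero at $\alpha^*$. Hence the residuals are dependent under $\nu_{\alpha^*}$ for every $\theta$.

*Step 3: Return to densities.*

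Replace each point mass by a normal distribution with the same center and variance $\sigma^2$. The factors $\psi_z(-m_z)$ are positive, bounded, and continuous, so the normalized measures (12) converge weakly to the normalized $\nu_{\alpha^*}$ as $\sigma\to0$. For all small $\sigma$, the residuals remain dependent for every $\theta$. Otherwise, compactness and (C) would contradict Step 2.

We now have noise densities arbitrarily close to the targets in $L^1$. By (11) and dominated convergence, $Z$ has a positive density, and the conditional law of $n$ given $Z=\zeta$ is continuous in $\zeta$. If some $\theta$ made the residuals conditionally independent for almost every $\zeta$, then (C) would make them independent at $\zeta=0$. We have just excluded this, so the test fails. ∎

### A.5 Proof of Theorem 5

Correctness was shown in the first two paragraphs of Section A.2. Step 1 of the algorithm uses at most $4\binom p2|\mathcal Z|$ tests, and Step 3 uses at most $p(p-1)$.

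For the lower bound, consider the $2^{p(p-1)/2}$ DAGs on $X$ that respect a fixed order and have no unobserved variables. Each has $C_i=\{i\}$ and $U=\emptyset$. By Theorem 3, they lie in distinct equivalence classes. A binary decision tree that distinguishes them has depth at least $p(p-1)/2$. ∎

## B Consistency of the unconditional procedure

Fix a test with $Z=\emptyset$. For a law $P$ of $X$, define

$$\Delta(P,\theta)=\iint\left|\mathbb E_Pe^{\mathrm i(sr_\theta+tr'_\theta)}-\mathbb E_Pe^{\mathrm isr_\theta}\,\mathbb E_Pe^{\mathrm itr'_\theta}\right|^2e^{-s^2-t^2}\,ds\,dt.$$

Up to a constant factor, this is the Hilbert–Schmidt independence criterion with Gaussian kernels. It vanishes exactly when the residuals are independent.

By (C) and dominated convergence, $\Delta$ is jointly continuous in $\theta$ and in $P$ under weak convergence. Since $\Theta$ is compact, $\delta(P)=\min_\theta\Delta(P,\theta)$ is weakly continuous, and it vanishes exactly when the test passes. The empirical law $\widehat P$ of an i.i.d. sample converges weakly to $P$ almost surely, so $\delta(\widehat P)\to\delta(P)$.

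There are finitely many tests. Let $\tau>0$ be smaller than every positive value of $\delta(P)$ among them, and declare a pass when $\delta(\widehat P)<\tau$. Almost surely, all outcomes are correct for all sufficiently large samples. For a $\{\emptyset\}$-faithful model, Algorithm 1 then returns the equivalence class in Theorem 3. ∎
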